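# Breakdown point and maximum bias of rank-based mean estimators when the dispersion is modelled

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Rank regression resists outliers in the response. We ask how much of this resistance survives in a double generalized linear model, where one rank criterion is minimized over both the mean and the log-linear dispersion parameters. Suppose that the data are in general position and that the origin lies deep enough among the dispersion covariates. Then two outlying responses can make the estimated mean coefficients unbounded, for every sample size and score function, with or without the adaptive Lasso. For a linear mean, under an identifiability condition, one outlier cannot do so. Instead, it drives the estimate to an exact fit through observations determined by the dispersion covariates. We also find the order of the maximum bias in the Gaussian linear model with independent Gaussian covariates, when a small fraction $\epsilon$ of the responses is shifted by at most $M$. Up to additive constants it is $\epsilon^{2+o(1)}M$ for Wilcoxon scores and $\epsilon^{3/4+o(1)}M$ for the Gaussian pseudo-likelihood, uniformly in the dimensions.

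**KEYWORDS** Double generalized linear models; breakdown point; maximum bias; rank-based; halfspace depth; adaptive Lasso

## 1. Introduction

Generalized linear models [1] relate the mean of a response to covariates and usually treat the dispersion as a constant. Double generalized linear models (DGLMs) [2] give the dispersion a regression of its own. Since the usual fits are sensitive to outliers, it is natural to replace the likelihood by the rank dispersion of Jaeckel [3,4]. Dixon and McKean [5] developed a rank-based analysis of the heteroscedastic linear model. Nguelifack and Kemajou-Brown [6] proposed to minimize a single Wilcoxon dispersion of the Pearson residuals over both sets of parameters, with an adaptive Lasso penalty [7]. One aim was protection against outliers in the response. However, their theory concerns uncontaminated data and a compact parameter space, and their simulations contaminate the covariates.

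With constant dispersion, the effect of outlying responses is well understood. The breakdown point [8] of $L_1$-type estimators under a fixed design was studied in [9–11], and that of weighted rank regression in [12]. For well-spread designs such estimators tolerate a positive fraction of arbitrary responses. With modelled dispersion, it has long been recognized that the variance fit also needs protection, and robust procedures were built for that purpose in [13–15]; see [16] for a review. Crisp and Burridge [17] showed that the heteroscedastic likelihood can be unbounded when exactly fitted observations receive vanishing variances. To our knowledge, none of this work determines what a damaged dispersion fit does to the *mean* coefficients. One might expect only a loss of efficiency, since any fixed weights give a consistent mean fit.

We show that the loss is much greater. For data in general position, with the origin deep enough among the dispersion covariates, two outliers break the mean estimate. The first concentrates the weights on a few observations, and the second is placed among them. For a linear mean, under an identifiability condition, the number two is exact, and it is the same for ranks, least absolute deviations and the Gaussian likelihood. Thus modelling the dispersion lowers the breakdown number of the Wilcoxon estimator from a fraction of $n$ to two, and raises that of least squares from one to two. Ranks do keep an advantage against outliers of bounded size, and we find its order in the Gaussian model.

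Section 2 sets out the model and the estimators, and Section 3 states the main results. Section 4 deals with computation, penalties and weights. An example is given in Section 5 and a discussion in Section 6. The proofs are collected in the Appendix.

## 2. Rank-based estimation of mean and dispersion

### 2.1. Model and notation

We observe $(y_i,x_i,z_i)$, $i=1,\dots,n$, with $x_i\in\mathbb R^p$ and $z_i\in\mathbb R^q$. The dimensions $p,q\ge1$ may depend on $n$. The mean $\mu_i$ and the variance $\phi_iV(\mu_i)$ are modelled by

$$g(\mu_i)=x_i^T\theta,\qquad \log\phi_i=2z_i^T\beta. \tag{1}$$

The link $g$ is a continuous monotone bijection onto $\mathbb R$ from an open interval that is unbounded above and contains the responses. The function $V$ is continuous and positive. We speak of the *linear model* when $g$ is the identity and $V\equiv1$. The matrices with rows $x_i^T$ and $z_i^T$ are $X$ and $Z$. The Pearson residuals are

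$$e_i=r_i(\theta)\exp(-z_i^T\beta),\qquad r_i(\theta)=\frac{y_i-\mu_i}{\sqrt{V(\mu_i)}}.$$

### 2.2. The estimators

Write $\operatorname{osc}(e)=\max_ie_i-\min_ie_i$. We consider $Q_n(\theta,\beta)=N(e)$, where $N$ is any function satisfying

$$c\operatorname{osc}(e)\le N(e)\le C\|e\|_\infty \tag{2}$$

for some positive constants, which may depend on $n$. This class contains the following criteria.

- The rank dispersion $\sum_ia(R(e_i))e_i$, where $R(e_i)$ is the rank of $e_i$ and the scores are nondecreasing, sum to zero and are not all zero.
- The weighted Wilcoxon dispersion $\sum_{i<k}b_{ik}|e_i-e_k|$, with positive weights that depend only on the covariates.
- Every norm on $\mathbb R^n$.

**Remark 2.1:** The dispersion model has no intercept, as in the simulations of [6]; otherwise $\inf Q_n=0$. For the criteria above, an intercept can be included by minimizing $\log Q_n+(2n)^{-1}\sum_i\log\phi_i$, which amounts to centring the $z_i$. In the linear model with centred $z_i$, the $\ell_2$ and $\ell_1$ norms therefore give the Gaussian and Laplace maximum likelihood estimators.

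We call $(\hat\theta,\hat\beta)$ a *near-minimizer* if

$$Q_n(\hat\theta,\hat\beta)\le K\,(1+\inf Q_n) \tag{3}$$

for a constant $K\ge1$ that does not depend on the responses. Global minimizers qualify, and so do the adaptive Lasso estimators of Section 4.2.

The *breakdown number* $m^*$ is the smallest number of responses whose replacement can make $\|\hat\theta\|$ arbitrarily large. The covariates are never changed.

### 2.3. Some useful geometric notation

Let

$$\mathcal K=\{v\in\mathbb R^q:\ z_i^Tv<-1\text{ for at most }p\text{ indices }i\}.$$

For each $j$, let $v_j$ maximize $z_j^Tv$ over $\mathcal K$, and put

$$S_j=\{i:z_i^Tv_j<-1\},\qquad \alpha_j=\frac1{1+z_j^Tv_j}. \tag{4}$$

The hyperplane $\{z:z^Tv_j=-1\}$ supports the halfspace depth region [18] of level $p+1$ on the side opposite to $z_j$. The set $S_j$ indexes the points that it cuts off.

Under assumptions A1 and A2 below, $|S_j|=p$, $j\notin S_j$ and $0<\alpha_j<1$. We write $\theta_{S_j}$ for the exact fit, that is, the solution of $x_i^T\theta=g(y_i)$, $i\in S_j$.

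## 3. Breakdown and maximum bias

We use the following assumptions on the uncontaminated data.

- **(A1)** Every open halfspace whose boundary passes through the origin contains at least $p+2$ of the $z_i$. Any $q+1$ of the $z_i$ are affinely independent, and each maximizer $v_j$ is unique.
- **(A2)** Any $p$ of the $x_i$ are linearly independent, and no $\theta$ fits $p+1$ responses exactly.
- **(A3)** The model is linear, and at least one of the following holds.
  - (i) $N$ is a norm.
  - (ii) The minimization is restricted to those $\theta$ whose residuals are neither all positive nor all negative.
  - (iii) For no $j$ and $\beta$ does the vector $(\exp(z_i^T\beta))_{i\ne j}$ lie in the column space of $(X,y)$ with row $j$ deleted.

**Remark 3.1:** A rank dispersion does not detect a common shift of the $e_i$, and A3 prevents the mean model from exploiting this. Option (iii) is the analogue of leaving the intercept out of a rank regression. Option (ii) allows an intercept.

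**Remark 3.2:** Suppose that $n>2q+1$, that any $2q+1$ of the $z_i$ have a joint density, and that $(X,y)$ has a density given $Z$. Then, almost surely, the halfspace condition implies all of A1, A2 and condition (iii). If the $z_i$ are independent with a common density symmetric about the origin, the halfspace condition holds with probability tending to one whenever $p\le n/4$ and $q\le c_0n$. Here $c_0>0$ is an absolute constant. Diverging numbers of parameters are therefore covered.

The first theorem describes the effect of a single outlier.

**Theorem 3.1:** *Assume A1 and A2, and let $(\hat\theta,\hat\beta)$ be a near-minimizer. Replace $y_j$ by a value whose modulus $M$ tends to infinity.*

(a) *Under A3,*
$$\hat\theta\to\theta_{S_j},\qquad \hat\beta/\log M\to\alpha_jv_j. \tag{5}$$

(b) *For any $g$ and $V$ as in Section 2.1, (5) holds along every sequence on which $\hat\theta$ is bounded. It also holds if $\theta$ is confined to a compact set containing $\theta_{S_j}$.*

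The limit does not depend on the scores or the weights, and it ignores all but $p$ of the responses. A second outlier among these $p$ is therefore fitted exactly in the limit.

**Theorem 3.2:** *Assume A1 and A2, and let $(\hat\theta,\hat\beta)$ be a near-minimizer, with $\theta$ unrestricted or restricted as in A3(ii).*

(a) *For any $g$ and $V$ as in Section 2.1, $m^*\le2$. Indeed, for every $j$ and every $i\in S_j$, replacing $y_i$ and $y_j$ can make $\|\hat\theta\|$ arbitrarily large.*

(b) *Under A3, $m^*=2$.*

These theorems allow outliers of any size. To measure the effect of size we pass to the population. Let $x\sim\mathcal N(0,I_p)$, $z\sim\mathcal N(0,I_q)$ and $\eta\sim\mathcal N(0,1)$ be independent, and let

$$y=x^T\theta_0+\eta+u,\qquad P(u\neq0)\le\epsilon,\qquad |u|\le M. \tag{6}$$

The contamination $u$ may depend on $(x,z,\eta)$. The clean data are homoscedastic, so the dispersion covariates are irrelevant.

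Put $e=(y-x^T\theta)\exp(-z^T\beta)$ and let $e'$ be an independent copy of $e$. The Wilcoxon and Gaussian pseudo-likelihood criteria are

$$Q_W=E|e-e'|,\qquad Q_L=E\,e^2 .$$

Let $B_W(\epsilon,M)$ and $B_L(\epsilon,M)$ be the suprema of $\|\theta-\theta_0\|$ over all $u$ in (6) and all global minimizers $(\theta,\beta)$ of the respective criterion.

**Theorem 3.3:** *In model (6), for every $\delta>0$ there is $\epsilon_0>0$ such that, for all $0<\epsilon<\epsilon_0$, $M>0$ and $p,q\ge1$,*

$$\epsilon^{2+\delta}M-1\le B_W(\epsilon,M)\le3+\epsilon^{2-\delta}M, \tag{7}$$

$$\epsilon^{3/4+\delta}M-1\le B_L(\epsilon,M)\le3+\epsilon^{3/4-\delta}M. \tag{8}$$

A bound on $\beta$ restores a positive breakdown point, but one that decays quickly as the bound is relaxed. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.4:** *In model (6), minimize $Q_W$ subject to $\|\beta\|\le R$. If $\epsilon\le\Phi(-R-3)$, the maximum bias is at most $3$ for every $M$. Let $\epsilon^*(R)$ be the supremum of those $\epsilon$ for which the maximum bias is bounded in $M$. Then, uniformly in $p$ and $q$,*

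$$\epsilon^*(R)=\exp\{-(1/2+o(1))R^2\},\qquad R\to\infty .$$

**Remark 3.3:** The case $R=0$ is ordinary Wilcoxon regression. Ordinary least squares has bias $E[xu]$, whose largest norm is $\epsilon^{1+o(1)}M$. Table 1 compares the four procedures. Although modelling the dispersion raises the breakdown number of least squares, it worsens the order of its maximum bias.

**Table 1.** Maximum bias of the mean coefficients in model (6) for small $\epsilon$, up to additive constants.

| Criterion | Constant dispersion | Modelled dispersion |
|---|---|---|
| Wilcoxon | bounded in $M$ | $\epsilon^{2+o(1)}M$ |
| Gaussian | $\epsilon^{1+o(1)}M$ | $\epsilon^{3/4+o(1)}M$ |

## 4. Implementation

### 4.1. Algorithm

The vulnerable observations can be found from $Z$ alone.

**Step 1** For each invertible $q\times q$ submatrix $Z_B$ of $Z$, solve $Z_Bv=-\mathbf 1$. Keep $v$ if it belongs to $\mathcal K$.

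**Step 2** Take for $v_j$ the retained vector with the largest value of $z_j^Tv$.

**Step 3** Read off $S_j$ from (4).

This is linear programming with at most $p$ violated constraints, for which faster methods are known in fixed dimension [20].

### 4.2. Choosing the tuning parameter

Let $(\tilde\theta,\tilde\beta)$ be an unpenalized near-minimizer. The adaptive Lasso minimizes

$$Q_n(\theta,\beta)+\lambda_1\sum_{k=1}^p\frac{|\theta_k|}{|\tilde\theta_k|}+\lambda_2\sum_{k=1}^q\frac{|\beta_k|}{|\tilde\beta_k|},$$

where a coefficient with initial estimate zero is held at zero. Comparison with $(\tilde\theta,\tilde\beta)$ gives

$$Q_n(\hat\theta,\hat\beta)\le Q_n(\tilde\theta,\tilde\beta)+\lambda_1p+\lambda_2q,$$

so (3) holds.

Now let $(\lambda_1,\lambda_2)$ minimize the BIC criterion $Q_n+df\cdot C_n\log n/n$, where $df$ counts the nonzero coefficients and $C_n$ is a constant. Suppose that the grid contains at least one fixed value. Comparison with that value adds at most $(p+q)C_n\log n/n$ to the bound. Hence Theorems 3.1 and 3.2 apply to the tuned estimator.

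Under the density conditions of Remark 3.2, all entries of $v_j$ and of $\theta_{S_j}$ in the linear model are almost surely nonzero. So under A1–A3, *one sufficiently large outlier makes the procedure select every variable in both models*.

### 4.3. Choice of weights

Positive leverage weights $b_{ik}$ change only the constants in (2). They affect neither the limit (5) nor the breakdown number.

The weighted criterion is written in [6] both in this pairwise form and as $\sum_iw(x_i)\{R(e_i)/(n+1)-1/2\}e_i$. The two forms are proportional for constant weights. Otherwise they differ, since only the first is invariant under a shift of the residuals. Our results concern the pairwise form.

## 5. Application

Consider the linear model for two samples of equal size, so that $p=1$ and $x_i=\pm1$. With constant dispersion, the Wilcoxon estimate is half the median of the differences between the samples [21]. It stays bounded when fewer than $n/4$ responses are replaced.

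Now add one dispersion covariate with distinct nonzero values $z_{(1)}<\dots<z_{(n)}$, at least three of each sign. Let the responses have a joint density. Then A1–A3 hold almost surely. For any $j$ with $z_j>0$,

$$v_j=1/|z_{(2)}|,\qquad S_j=\{l\},\qquad \alpha_j=\frac{|z_{(2)}|}{|z_{(2)}|+z_j},$$

where $l$ is the index of $z_{(1)}$.

As $y_j\to\infty$, the estimate converges to $x_ly_l$, so the comparison of the two samples rests on a single observation. Replacing $y_l$ as well brings the estimate arbitrarily close to any prescribed value. This happens for every $n$, whether or not $z$ is related to the true dispersion.

## 6. Discussion

Rank scores bound the influence of a response on the mean equation, but not on the dispersion equation. Under our assumptions, outliers reach the mean through the fitted weights. Theorem 3.4 shows that compactness of the parameter space for $\beta$, usually a technical assumption, governs the breakdown point in the Gaussian model. In practice the range of the fitted dispersions should be bounded, or a protected dispersion fit such as those in [13–15] should be used.

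Our results have several limits. The value $m^*=2$ is exact only in the linear model; for other links we prove $m^*\le2$. Categorical dispersion covariates violate A1, and count responses with zeros or many exact fits fall outside our assumptions. The theorems concern global minimizers and near-minimizers, and an iterative algorithm may stop at a different local solution. Finally, the exponents in Theorem 3.3 are proved for Gaussian covariates. We expect them to change with the tails of $z$.

## Appendix. Preliminaries

Until the proof of Theorem 3.3, constants may depend on the uncontaminated data. We first record three consequences of A1.

First, a nonzero vector orthogonal to $q-1$ of the $z_i$ has at least $p+2$ points strictly on each side. Hence $n\ge2p+q+3$.

Second, the $(p+2)$th largest of the numbers $-z_i^T\beta$ is continuous, positively homogeneous and positive for $\beta\ne0$. So there is $c_1>0$ such that

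$$\max_{i\notin I}(-z_i^T\beta)\ge c_1\|\beta\|\qquad\text{whenever }|I|\le p+1. \tag{9}$$

In particular, $\mathcal K$ is compact. It contains a neighbourhood of the origin, and uniqueness of $v_j$ forces $z_j\neq0$. Thus $z_j^Tv_j>0$, which gives $j\notin S_j$ and $0<\alpha_j<1$.

Third, $|S_j|=p$. By affine independence, at most $q$ indices satisfy $z_i^Tv_j=-1$. Choose $d\ne0$ orthogonal to all but at most one of these $z_i$. If $|S_j|<p$, then $v_j\pm sd\in\mathcal K$ for small $s$, contradicting uniqueness.

**Lemma A.1:** *Assume A1 and A2, and fix $j$. Consider a sequence of triples $(y_j,\theta,\beta)$, the other responses being fixed. Suppose that $\theta$ is bounded or that the model is linear. Along a subsequence the following hold.*

(a) *There is a set $T$ with $|T|\le p$ such that $|r_i|\asymp1+\|\theta\|$ for all $i\notin T\cup\{j\}$.*

(b) $(1+\|\theta\|)\exp(c_1\|\beta\|)=O(\|e\|_\infty)$.

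(c) *If $\operatorname{osc}(e)=o(\|e\|_\infty)$, then $\beta$ is bounded.*

**Proof:** If $\theta$ has a finite limit point, pass to it and let $T$ be the set of $i\ne j$ that it fits exactly. Otherwise the model is linear and $\|\theta\|\to\infty$. We may then assume $\theta/\|\theta\|\to a$ and take $T=\{i\ne j:x_i^Ta=0\}$. In both cases A2 gives (a). Part (b) follows from (a) and (9).

In (c), all ratios $e_i/e_k$ tend to one. By (a), $(z_i-z_k)^T\beta=O(1)$ for $i,k\notin T\cup\{j\}$. There are at least $q+1$ such indices, so affine independence bounds $\beta$. ■

**Lemma A.2:** *Under A1–A3 there is $c>0$ such that $Q_n\ge c\|e\|_\infty$ for all admissible $(\theta,\beta)$ and all data sets obtained by replacing at most one response.*

**Proof:** Under (i) this is the equivalence of norms. Under (ii), $\operatorname{osc}(e)\ge\|e\|_\infty$.

Under (iii), failure would give an index $j$ and a sequence with $\operatorname{osc}(e)=o(\|e\|_\infty)$. By Lemma A.1(c) we may assume $\beta\to\beta^\infty$. Then $r_i/e_1\to\exp(z_i^T\beta^\infty)$ for all $i$. The vectors $(r_i/e_1)_{i\ne j}$ lie in the column space of $(X,y)$ with row $j$ deleted. So does their limit, contradicting (iii). ■

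**Proof of Theorem 3.1:** We drop the subscript $j$ from $v_j$, $S_j$ and $\alpha_j$.

At $(\theta_S,\alpha v\log M)$, the residuals indexed by $S$ vanish. For $i\notin S\cup\{j\}$ we have $-z_i^Tv\le1$, so $e_i=O(M^\alpha)$. Also $e_j=O(M^{1-\alpha z_j^Tv})=O(M^\alpha)$. Hence, by (2) and (3),

$$Q_n(\hat\theta,\hat\beta)=O(M^\alpha).$$

From now on the residuals are evaluated at $(\hat\theta,\hat\beta)$. We claim that

$$\|e\|_\infty=O(M^\alpha). \tag{10}$$

In case (a) this is Lemma A.2. In case (b), suppose that $\|e\|_\infty/M^\alpha\to\infty$ along a subsequence. Then $\operatorname{osc}(e)=o(\|e\|_\infty)$, so every $|e_i|$ tends to infinity. But Lemma A.1(c) bounds $\hat\beta$ along a further subsequence, and then $e_i$ is bounded for $i\ne j$. This contradiction proves (10).

It suffices to show that every subsequence has a further subsequence satisfying (5). Pass to one given by Lemma A.1. By part (b) of that lemma and (10),

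$$\|\hat\theta\|=O(M^\alpha)=o(M),\qquad \|\hat\beta\|=O(\log M).$$

Therefore $|r_j|\asymp M$, and we may assume that $\hat\beta/\log M\to\alpha v'$ for some $v'$. Taking logarithms in (10) and using Lemma A.1(a) gives

$$-z_i^Tv'\le1\quad(i\notin T\cup\{j\}),\qquad 1-\alpha z_j^Tv'\le\alpha .$$

The last inequality says that $z_j^Tv'\ge z_j^Tv>0$. Only indices in $T$ can therefore have $z_i^Tv'<-1$, so $v'\in\mathcal K$. By uniqueness, $v'=v$.

Finally, for $i\in S$,

$$|r_i|\le\|e\|_\infty\exp(z_i^T\hat\beta)\le M^{\alpha(1+z_i^Tv)+o(1)}\to0 .$$

Thus $x_i^T\hat\theta\to g(y_i)$ for all $i\in S$, and A2 gives $\hat\theta\to\theta_S$. ■

**Proof of Theorem 3.2:** (a) Fix $j$ and $i\in S_j$. Suppose that $\|\hat\theta\|\le L$ for all replacements of $y_i$ and $y_j$.

Replacing $y_i$ changes neither A1 nor $S_j$, and it preserves A2 for all but finitely many values. As $|g(y_i)|\to\infty$ we have $\|\theta_{S_j}\|\to\infty$. So we can choose $y_i$ such that A2 holds and $\|\theta_{S_j}\|>L$. Now let $y_j\to\infty$. Theorem 3.1(b) gives $\hat\theta\to\theta_{S_j}$, a contradiction.

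(b) Suppose that a sequence of single replacements makes $\|\hat\theta\|\to\infty$. We may assume that they all concern the same index $j$. By Theorem 3.1(a), the replaced values are bounded. Then $\inf Q_n\le Q_n(\theta_{S_j},0)=O(1)$. By (3) and Lemma A.2, $\|e\|_\infty=O(1)$. Lemma A.1(b) now bounds $\hat\theta$ along a subsequence, again a contradiction. ■

**Verification of Remark 3.2:** Affine independence and A2 hold almost surely because of the densities.

Under the halfspace condition, $\mathcal K$ is a finite union of bounded polytopes. If $v_j$ is not unique, then $z_j^Tv$ takes the same positive value at two distinct vertices $-Z_B^{-1}\mathbf 1$ and $-Z_{B'}^{-1}\mathbf 1$. Positivity gives $j\notin B\cup B'$. Given $Z_B$ and $Z_{B'}$, this confines $z_j$ to a hyperplane, an event of probability zero.

For (iii), consider the $(n-1)\times(p+1)$ matrices $H$ such that $Ha=(\exp(z_i^T\beta))_{i\ne j}$ for some $a$ and $\beta$. Necessarily $a\neq0$. Solving for one column shows that these matrices are covered by finitely many smooth images of sets of dimension $(n-1)p+p+q+1$. This is less than $(n-1)(p+1)$, so they form a null set.

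For the last assertion, the expected supremum of the difference between empirical and true probabilities of halfspaces is at most $C\sqrt{q/n}$ [19, Sections 2.6 and 2.14]. Each halfspace through the origin has probability $1/2$. The bounded differences inequality completes the argument. ■

**Proof of Theorem 3.3:** All $o(1)$ terms refer to $\epsilon\to0$ and are uniform in $M$, $p$, $q$ and $u$. We assume $\epsilon\le0.01$ throughout. Put

$$t=\theta-\theta_0,\quad \rho=(1+\|t\|^2)^{1/2},\quad \xi=\frac{\eta-x^Tt}{\rho},\quad w=\exp(-z^T\beta),\quad b=\|\beta\|,\quad A=\{u\ne0\}.$$

Then $\xi$ is standard normal and independent of $z$, and $e=w(\rho\xi+u)$. Write $\kappa=E|\xi|=\sqrt{2/\pi}$. For the pseudo-likelihood we replace $\beta$ by $\beta/2$, so that $Q_L=E[w(\rho\xi+u)^2]$.

*Step 1: basic inequalities.* Let $P_\beta$ have density $w\exp(-b^2/2)$ with respect to $P$. Under $P_\beta$ we have $z\sim\mathcal N(-\beta,I_q)$, while $(x,\eta)$ keeps its law and remains independent of $z$. Define $\tau$ and $\tau'$ by $\Phi(-\tau)=\epsilon$ and $\Phi(-\tau')=4\epsilon$. Both are asymptotic to $\sqrt{2\log(1/\epsilon)}$. The Neyman–Pearson lemma gives

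$$P_\beta(A)\le\Phi(b-\tau). \tag{11}$$

The event $\{-z^T\beta\ge b\tau',\ |\xi|\ge1/2\}$ has probability greater than $2\epsilon$. Therefore

$$E[w|\xi|^l\,1_{A^c}]\ge(\epsilon/4)\exp(b\tau'),\qquad l=1,2. \tag{12}$$

Suppose that a random variable $a$ and an event $F$ satisfy $P(a>0,F)\ge1/2-\epsilon$ and $P(a<0,F)\ge1/2-\epsilon$. Let $(a',F')$ be an independent copy. Keeping only pairs of opposite signs, we get

$$E[|a-a'|\,1_F1_{F'}]\ge(1-2\epsilon)E[|a|\,1_F]. \tag{13}$$

In particular,

$$(1-2\epsilon)E|e|\le Q_W\le2E|e|. \tag{14}$$

Both criteria are continuous, and they are coercive by (12) and (14). So minimizers exist. For fixed $\beta$, the normal equation for $Q_L$ is

$$t=E_\beta[xu]. \tag{15}$$

*Step 2: upper bounds when $b>\tau-3$.* Here the right side of (12) is at least $\epsilon^{-1+o(1)}$. At $(\theta_0,0)$ we have $Q_W\le2+2\epsilon M$ and $Q_L\le2+2\epsilon M^2$. Hence a minimizer of $Q_W$ satisfies

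$$\rho\le\epsilon^{1-o(1)}(1+\epsilon M),$$

and a minimizer of $Q_L$ satisfies

$$\rho^2\le\epsilon^{1-o(1)}(1+\epsilon M^2).$$

These imply the upper bounds in (7) and (8) in this case.

*Step 3: the upper bound for $Q_W$ when $b\le\tau-3$.* Write $G(Y)=E|Y-Y'|$, which is a seminorm, and put $a=w\rho\xi$.

We compare $G(a1_{A^c}+wu)$ with $G(wu)$ pair by pair. Pairs outside $A$ contribute at least $(1-2\epsilon)E[|a|1_{A^c}]$ to the difference, by (13). Pairs inside $A$ contribute zero. Mixed pairs contribute at least $-2\epsilon E[|a|1_{A^c}]$. Adding $a1_A$ changes $G$ by at most $2E[|a|1_A]$. Thus, by (11) and the Cauchy–Schwarz inequality,

$$\begin{aligned}Q_W(\theta,\beta)-G(wu)&\ge(1-4\epsilon)E|a|-3E[|a|1_A]\\&\ge\rho\exp(b^2/2)\{(1-4\epsilon)\kappa-3\Phi(-3)^{1/2}\}\\&\ge0.65\,\rho\exp(b^2/2).\end{aligned}$$

On the other hand,

$$Q_W(\theta_0,\beta)-G(wu)\le2E[w|\eta|]<1.6\exp(b^2/2).$$

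So a minimizer has $\|t\|<\rho<3$.

*Step 4: the upper bound for $Q_L$ when $b\le\tau-3$.* Let $h=\Phi(b-\tau)$, so that $\epsilon\le h\le\Phi(-3)$. Let $\omega$ be the largest second moment of a standard normal variable on an event of probability at most $h$. Then

$$\omega\le\sqrt{3h}<1/2,\qquad \omega\le Ch\log(1/h)\le C\log(1/\epsilon)\exp\{-(\tau-b)^2/2\}.$$

Put $r=\rho\xi+u$, so that $u=(r-\rho\xi)1_A$. Take the inner product of (15) with $t/\|t\|$, assuming $t\ne0$. The Cauchy–Schwarz inequality and (11) give

$$\|t\|\le(\omega E_\beta r^2)^{1/2}+\rho\omega .$$

Since $\rho\le1+\|t\|$, it follows that $\|t\|\le1+2(\omega E_\beta r^2)^{1/2}$.

At a minimizer, $E_\beta r^2\le(2+2\epsilon M^2)\exp(-b^2/2)$. Moreover, $(\tau-b)^2+b^2\ge\tau^2/2$. Therefore

$$\omega E_\beta r^2\le C\log(1/\epsilon)\exp(-\tau^2/4)(2+2\epsilon M^2)=\epsilon^{1/2-o(1)}(1+\epsilon M^2).$$

This gives the upper bound in (8).

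*Step 5: the contaminated sets.* Let $x^{(1)}$, $z^{(1)}$ and $k$ be the first coordinates of $x$, $z$ and $\beta$. Let $\iota$ denote the first coordinate vector. Define $s$ by $\Phi(-s)=\epsilon/2$, and take

$$A_1=\{1\le z^{(1)}\le1+\ell\},\qquad A_2=\{z^{(1)}\le-s\},$$

where $\ell=O(\epsilon)$ is chosen so that $P(A_1)=\epsilon/2$. In both constructions below, $u=M$ on $A_1$ and $u=0$ outside $A_1\cup A_2$.

The other coordinates of $z$ multiply $w$ by an independent factor of mean at least one. So, for $0<k_0\le2s$ and small $\epsilon$,

$$E[w1_{A_1}]\ge(\epsilon/4)\exp(-k_0)\quad\text{if }k\le k_0,\qquad E[w1_{A_2}]\ge\exp(k^2/2)\Phi(k-s). \tag{16}$$

If $\beta=k\iota$ with $k\ge0$, the second relation is an equality, and $E[w1_{A_1}]\le(\epsilon/2)\exp(-k)$.

*Step 6: the lower bound for $Q_W$.* Set

$$k_0=s+s^{3/4},\qquad k_1=k_0+s^{1/4},\qquad \Lambda=\epsilon M\exp(-k_0),\qquad D=\Lambda\exp(-k_0^2/2).$$

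Then $D=\epsilon^{2+o(1)}M$. If $D<1$ the lower bound in (7) is trivial, so assume $D\ge1$.

On $A_2$, let $u$ be $Dx^{(1)}-\eta$ clipped to $[-M,M]$. On that event,

$$y-x^T\theta=x^T(D\iota-t)+\Delta,$$

where the clipping error $\Delta$ is a function of $(x,\eta)$. Since $1+D^2\le2D^2$ and $M/D\ge1/\epsilon$,

$$E|\Delta|\le2D\exp\{-1/(4\epsilon^2)\}.$$

Suppose that $\|t\|\le D/2$. Then $E|x^T(D\iota-t)+\Delta|\ge D/3$ for small $\epsilon$. Also $E|M+\rho\xi|\ge M$ by Jensen's inequality. By (16), the contribution of $A_1$ to $E|e|$ is at least $\Lambda/4$ if $k\le k_0$. The contribution of $A_2$ is at least $\Lambda/6$ if $k\ge k_0$. Hence, for every $\beta$,

$$Q_W\ge(1-2\epsilon)\Lambda/6 .$$

Now take $t=D\iota$ and $\beta=k_1\iota$. Here $\rho\le2D\le M$. The contributions to $E|e|/\Lambda$ are bounded as follows.

- From $A_1$, at most $\exp(-s^{1/4})$.
- From $A_2$, at most $2\exp\{(k_1^2-k_0^2)/2-1/(4\epsilon^2)\}$.
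- From the remaining event, which lies in $\{z^{(1)}>-s\}$, at most
$$2\exp\{(k_1^2-k_0^2)/2\}\,\Phi(s-k_1)\le2\exp(s^{5/4}-s^{3/2}/2).$$

All three tend to zero, so $Q_W=o(\Lambda)$ at this point by (14). Every minimizer therefore has $\|t\|>D/2$, which proves (7).

*Step 7: the lower bound for $Q_L$.* We may assume $\epsilon^{3/4}M\ge1$. Set

$$k_0=s/2,\qquad k_1=k_0+3,\qquad \Lambda=\epsilon M^2\exp(-k_1),\qquad U^2=\frac{\Lambda}{\exp(k_1^2/2)\Phi(k_1-s)} .$$

We have $\exp(k_1^2/2)=\epsilon^{-1/4+o(1)}$ and $\Phi(k_1-s)=\epsilon^{1/4+o(1)}$. So for small $\epsilon$,

$$U=\epsilon^{1/2+o(1)}M\le M,\qquad \exp(k_1^2/2)\le\Lambda .$$

On $A_2$, let $u=U\operatorname{sgn}(x^{(1)})$. Since $u$ is independent of $\eta$,

$$Q_L(\theta_0,k_1\iota)=E[w]+M^2E[w1_{A_1}]+U^2E[w1_{A_2}]\le\tfrac52\Lambda .$$

If $k\le k_0$, then (16) gives $Q_L\ge\exp(3)\Lambda/4>5\Lambda$ for every $\theta$. So every minimizer has $k>s/2$. By (15),

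$$\|t\|=\kappa U\Phi(k-s)\ge\kappa U\Phi(-s/2)=\epsilon^{3/4+o(1)}M .$$

This proves (8). ■

**Proof of Theorem 3.4:** If $\epsilon\le\Phi(-R-3)$, then $\epsilon<0.01$ and every admissible $\beta$ has $b\le\tau-3$. Step 3 above compares only $(\theta,\beta)$ with $(\theta_0,\beta)$, so it applies to the constrained problem and gives $\|t\|<3$. Hence $\epsilon^*(R)\ge\Phi(-R-3)$.

Conversely, fix $0<\delta<1/2$ and take $\epsilon=\exp\{-(1/2-\delta)R^2\}$. In Step 6 we have $k_1\sim\sqrt{2\log(1/\epsilon)}$, so $k_1\le R$ for large $R$. The comparison point used there is then admissible. The maximum bias is therefore at least $D/2$, which tends to infinity with $M$. Since the maximum bias is nondecreasing in $\epsilon$, we get $\epsilon^*(R)\le\exp\{-(1/2-\delta)R^2\}$ for large $R$. Letting $\delta\to0$ completes the proof. ■
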